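# Degree Lower Bounds for Robust Invariant Templates on Open Sets of Polynomial Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant template is *robust* if its set of valid parameter assignments has an interior point. The semi-completeness of the Cluster algorithm of Wu et al. rests on this assumption. Its authors observe that a template without equalities usually is either robust or has no valid assignment, which suggests that the assumption might hold automatically for generic programs.

We show that it does not. For all $n,e\ge2$ with $n(e-1)\ge 3e$, we construct a non-empty open set of single-branch loops on a box, with $n$ variables and an assignment of degree $e$. Each loop has an invariant given by one polynomial inequality of degree at most $3e-1$. Yet the template of all polynomials of degree at most $d$ is robust if and only if $d\ge n(e-1)$. For quadratic loops the two degrees are $5$ and $n$. With this template, the Cluster algorithm returns only null sets below the threshold, and uses Gram matrices with at least $\binom{2n}{n}$ rows from the threshold on. The same threshold holds for certificates consisting of one invariant polynomial and one multiplier. For quadratic loops in sufficiently many variables, any fixed and-or combination of such templates of degree at least $5$ also has valid assignments without being robust. The obstruction is the Euler–Jacobi relation among the fixed points of the loop body, which survives every small perturbation of the program's coefficients.

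## 1 Introduction

A Floyd–Hoare proof of a loop needs an inductive invariant. Template-based synthesis searches for one by fixing a parametric formula and solving for its parameters. The assignments that yield invariants form the *valid set* of the template.

Wu, Wang, Xue, Zhan, Zhi and Yang [18] give two algorithms based on semidefinite programming (SDP) for polynomial programs. The Cluster algorithm approximates the valid set from inside, and its semi-completeness theorem assumes that the template is robust. The Mask algorithm handles certain templates with equalities. This division is motivated by an empirical observation [18, Sect. 5.1]: without equalities, the valid set is in most cases either empty or has an interior point.

Individual exceptions are unsurprising, since a program can sit exactly on the border of correctness. The question is whether all exceptions are coincidences of this kind. If they were, the robustness assumption could be removed for almost all programs without changing the template.

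**Contributions.** We show that the exceptions can fill an open set of programs, and we determine exactly how far the degree must be raised on that set. Let $n,e\ge2$ and suppose that
$$\nu:=n(e-1)\ge 3e .$$
This covers $e=2$ with $n\ge6$, $e=3$ with $n\ge5$, and $e\ge4$ with $n\ge4$. We consider loops on $[-2,2]^n$ with one assignment of degree at most $e$, and with guard and specifications of degree at most $\ell$, for any fixed $\ell\ge3e-1$. In the coefficient space of these loops we construct a non-empty open set on which the following hold.

1. There is an invariant polynomial of degree at most $3e-1$ (Thm. 2).
2. Every invariant polynomial of degree below $\nu$ vanishes at all $e^n$ fixed points of the assignment (Thm. 3). The full template of degree $d$ is robust exactly when $d\ge\nu$ (Thm. 4).
3. No polynomial template of degree below $\nu$ satisfies both hypotheses of the semi-completeness theorem of [18]. Every other polynomial template gives an SDP of size exponential in $n$ (Thm. 5).
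4. Non-strict certificates do not avoid the threshold. If an invariant polynomial is certified by a polynomial multiplier, one of the two has degree at least $\nu$ (Thm. 6).
5. For $e=2$, after shrinking the open set, a robust conjunction of $s$ full templates of degree $d$ needs $s(d+1)\ge\sqrt n$. A weaker bound holds when disjunctions are allowed (Thm. 7).

These results are consistent with the theorems of [18] and limit how far their hypotheses can be relaxed. We make no claim about how often such programs occur in practice.

**Structure.** Sect. 2 gives the tools and definitions. Sect. 3 constructs the programs. Sect. 4 proves the threshold and applies it to the Cluster algorithm. Sect. 5 extends the bound to multipliers and semialgebraic templates. Sect. 6 reviews related work and Sect. 7 concludes.

## 2 Preliminaries

**Basic Notations.** Polynomials have real coefficients, and $\|\cdot\|$ is the Euclidean norm. For a polynomial map $f:\mathbb R^n\to\mathbb R^n$ we write
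$$G_f(x)=x-f(x),\qquad \Delta_f(x)=\det DG_f(x),$$
and $Z_f$ denotes the set of complex fixed points of $f$. An *orbit* is a sequence with $y_{t+1}=f(y_t)$. A null set is a set of Lebesgue measure zero.

### 2.1 Fixed Points of Polynomial Maps

A map $f$ of degree $e\ge2$ is *regular* if the degree-$e$ parts of its components have no common zero in $\mathbb C^n\setminus\{0\}$. This is an open condition on the coefficients. It implies $\deg(K\circ f)=e\deg K$ for every polynomial $K\ne0$.

**Theorem 1 (Classical; see [8, Ch. 5]).** *Let $f$ be regular of degree $e$, and let $\nu=n(e-1)$.*

1. *$Z_f$ has at most $e^n$ points.*
2. *Every polynomial agrees on $Z_f$ with a polynomial of degree at most $\nu$.*
3. *(Euler–Jacobi formula) If $Z_f$ has $e^n$ points, then $\Delta_f\neq0$ on $Z_f$, and*
$$\sum_{p\in Z_f}\frac{K(p)}{\Delta_f(p)}=0\qquad\text{whenever }\deg K<\nu. \tag{1}$$

Part 1 is Bézout's theorem. Part 2 holds because the quotient by the leading forms of $G_f$ has Hilbert series $(1+z+\dots+z^{e-1})^n$, which has degree $\nu$.

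A fixed point is *hyperbolic* if the derivative there has no eigenvalue of modulus one. It is a *sink* if all eigenvalues have modulus below one, and a *saddle* if there are eigenvalues on both sides of the unit circle. We use two standard facts about a hyperbolic fixed point $p$ of a map $f_0$ with $Df_0(p)$ invertible [10, Ch. 6].

- **(H1)** Let $B$ be a sufficiently small closed ball centered at $p$, and let $f$ be sufficiently $C^1$-close to $f_0$ on $B$. Then $f$ has exactly one fixed point $p_f$ in $B$. It depends continuously on $f$ and has the same type as $p$. No other two-sided orbit of $f$ stays in $B$.
- **(H2)** At a saddle there is a non-constant orbit $(y_t)_{t\le0}$ that converges geometrically to the saddle as $t\to-\infty$.

### 2.2 Problem Formulation

**Program Model.** We use the single-branch case of the model in [18], with the box $C=[-2,2]^n$.

```
// Precondition: q_pre(x) <= 0
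while (g(x) <= 0) { x <- f(x); }
// Postcondition: q_post(x) <= 0
```

Let $\mathrm{Prog}(n,e,\ell)$ be the real vector space of tuples $(f,g,q_{pre},q_{post})$ in which $f$ has degree at most $e$ and the other three polynomials have degree at most $\ell$. Put $\Gamma=\{x\in C\mid g(x)\le0\}$.

**Definition 1 (Invariant).** A set $S\subseteq\mathbb R^n$ is an *invariant* if, for all $x\in C$:

1. $q_{pre}(x)\le0$ implies $x\in S$;
2. $x\in S$ and $g(x)\le0$ imply $f(x)\in S$;
3. $x\in S$ and $g(x)>0$ imply $q_{post}(x)\le0$.

A polynomial $K$ is an *invariant polynomial* if $\{K\le0\}$ is an invariant.

**Definition 2 (Strictness).** A polynomial $K$ is a *strict invariant* if, for all $x\in C$:

1. $q_{pre}(x)\le0$ implies $K(x)<0$;
2. $K(x)\le0$ and $g(x)\le0$ imply $K(f(x))<0$;
3. $K(x)\le0$ and $g(x)\ge0$ imply $q_{post}(x)<0$.

Since $C$ is compact, the strict invariants of degree at most $d$ form an open set.

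**Templates.** A polynomial template is a polynomial $I(a,x)$ whose parameter $a$ ranges over a box $C_a\subset\mathbb R^{n'}$. Its *degree* is its degree in $x$. Its valid set $R_I$ consists of the $a$ for which $I(a,\cdot)$ is an invariant polynomial. The template is *robust* if $R_I$ has an interior point. The *full template of degree $d$* has one parameter in $[-1,1]$ for each monomial of degree at most $d$.

**The Cluster Algorithm.** With all suprema taken over $x\in C$, let
$$J(a)=\max\Big\{-1,\ \sup_{q_{pre}\le0}I(a,x),\ \sup_{g\le0,\ I\le0}I(a,f(x)),\ \sup_{g>0,\ I\le0}q_{post}(x)\Big\}.$$
Then $R_I=\{J\le0\}$. Define $\bar J\ge J$ in the same way, with $g\ge0$ in place of $g>0$. Thus $\bar J(a)<0$ exactly when $I(a,\cdot)$ is strict.

At level $D$, the algorithm minimizes $\int_{C_a}h$ over polynomials $h(a)$ of degree at most $D$, subject to sum-of-squares (SOS) certificates for $h\ge\bar J$. It returns $R_{I,D}=\{h_D\le0\}$ for the solution $h_D$, or the empty set if there is no solution. The certificates have degree $2d_r\ge\max\{D,\deg I(a,f(x))\}$, and the largest Gram matrix has $\binom{n+n'+d_r}{d_r}$ rows.

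The semi-completeness theorem of [18] has two hypotheses: the template is robust, and $\{J=0\}$ is a null set.

## 3 An Open Set of Programs

We build a map whose fixed points are all real, and are sinks or saddles according to the sign of $\Delta_f$. The specifications will force an invariant polynomial to be non-positive at the sinks and non-negative at the saddles. Formula (1) then forces every invariant polynomial of low degree to vanish at all of them. The main work is to ensure that such an invariant exists nonetheless.

Throughout, $n,e\ge2$, $\nu\ge3e$ and $\ell\ge3e-1$.

### 3.1 The Loop Body

Let $T=T_e$ be the Chebyshev polynomial of degree $e$. For a small $\gamma>0$, chosen below, define
$$f_0(x)=\big(x_1-\gamma T(x_n),\ T(x_1),\ \dots,\ T(x_{n-1})\big). \tag{2}$$
This map is regular. Its fixed points are given by $p_j=T_{e^{j-1}}(p_1)$ and $T_{e^n}(p_1)=0$. They therefore form a set $Z\subset[-1,1]^n$ of $e^n$ real points that does not depend on $\gamma$.

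For $p\in Z$, put
$$b_j=T'(p_j),\qquad \pi(p)=b_1\cdots b_n=T_{e^n}'(p_1)\ne0 .$$
We have $|b_j|\le e^2$. The sign of $\pi$ alternates along the roots of $T_{e^n}$.

The derivative $A_p=Df_0(p)$ acts by
$$(A_pw)_1=w_1-\gamma b_nw_n,\qquad (A_pw)_j=b_{j-1}w_{j-1}\quad(2\le j\le n).$$
Its characteristic polynomial is $z^{n-1}(z-1)+\gamma\pi(p)$. Hence $A_p$ is invertible and $\Delta_{f_0}(p)=\gamma\pi(p)$.

As $\gamma\to0$, one real eigenvalue $\mu_p$ tends to $1$ and the others tend to $0$. Since $\mu_p^{n-1}(1-\mu_p)=\gamma\pi(p)$, for small $\gamma$ the point $p$ is a sink if $\pi(p)>0$ and a saddle if $\pi(p)<0$. Set
$$\lambda_p=\tfrac12\ \text{ if }\pi(p)>0,\qquad \lambda_p=2\ \text{ if }\pi(p)<0 .$$

### 3.2 The Invariant

The next lemma provides a matrix of low degree that distinguishes sinks from saddles, although by (1) no scalar polynomial of degree below $\nu$ can do so by its sign.

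**Lemma 1.** *There is a symmetric matrix $M(x)$, with polynomial entries of degree at most $e-1$, such that the following hold for all sufficiently small $\gamma>0$ and all $p\in Z$.*

1. *$A_p^\top M(p)A_p-\lambda_pM(p)$ is negative definite.*
2. *If $p$ is a saddle, then $M(p)$ is positive definite.*
3. *If $p$ is a sink, then $v^\top M(p)v<0$ for every real eigenvector $v$ with eigenvalue $\mu_p$.*

*Proof.* Fix $p$. For $w\in\mathbb R^n$, put $u_j=w_j-b_{j-1}w_{j-1}$ for $2\le j\le n$. Then $(w_1,u)$ is a system of linear coordinates. For a constant $\Lambda>0$, define
$$N(u)=\sum_{j=2}^n(2e^2)^{-2j}u_j^2,\qquad Q_p(w)=\Lambda N(u)-b_nw_1w_n .$$
Back-substitution gives $b_nw_n=\pi(p)w_1+L_p(u)$ for a linear form $L_p$. Thus
$$Q_p(w)=\Lambda N(u)-\pi(p)w_1^2-w_1L_p(u). \tag{3}$$
If $\pi(p)<0$, this form is positive definite for large $\Lambda$.

First consider $A_p$ with $\gamma=0$. It sends $(w_1,u)$ to $(w_1,u')$, where $u_2'=0$ and $u_j'=b_{j-1}u_{j-1}$ for $j\ge3$. From $|b_j|\le e^2$ we get $N(u')\le N(u)/4$. Moreover, $\lambda_p\ge\frac12$ and $(1-\lambda_p)\pi(p)\ge\frac12|\pi(p)|$. By (3),
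$$Q_p(A_pw)-\lambda_pQ_p(w)\le-\frac\Lambda4N(u)-\frac{|\pi(p)|}2w_1^2+c\,|w_1|\,\|u\|,$$
where $c$ does not depend on $\Lambda$. The right-hand side is negative definite for large $\Lambda$.

Fix one $\Lambda$ that works for all $p\in Z$. The form $Q_p$ does not depend on $\gamma$, so negative definiteness persists for small $\gamma>0$. At a sink, taking $w=v$ gives $(\mu_p^2-\frac12)Q_p(v)<0$. Since $\mu_p$ is close to $1$, we obtain $Q_p(v)<0$.

It remains to find $M$ with $w^\top M(p)w=Q_p(w)$ for all $p\in Z$. The coefficients of $Q_p$ are fixed linear combinations of $1$, the numbers $b_j=T'(p_j)$, and the squares $b_j^2$ with $j<n$. Divide $T'^2$ by $T$ to get $T'^2=\alpha T+\beta$, with $\deg\alpha=e-2$ and $\deg\beta\le e-1$. On $Z$ we have $T(p_j)=p_{j+1}$ for $j<n$, so
$$b_j^2=\alpha(p_j)\,p_{j+1}+\beta(p_j).$$
Each coefficient is therefore the value at $p$ of a fixed polynomial of degree at most $e-1$. ∎

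Fix $M$, and fix $\gamma$ small enough for Sect. 3.1 and Lemma 1. By Thm. 1(2), there is a polynomial $\lambda$ of degree at most $\nu$ with $\lambda(p)=\lambda_p$ on $Z$. For any map $f$ of degree at most $e$, define
$$I_f(x)=G_f(x)^\top M(x)\,G_f(x),\qquad \deg I_f\le3e-1. \tag{4}$$
We abbreviate $G_{f_0}$ and $I_{f_0}$ to $G_0$ and $I_0$.

**Lemma 2.** *There are $r\in(0,1)$, $\kappa>0$, and an open neighborhood $\mathcal N$ of $f_0$ among maps of degree at most $e$, with the following properties. The closed balls $B_p$ of radius $r$ around the points $p\in Z$ are disjoint, and for every $f\in\mathcal N$:*

1. *The map $f$ is regular, and $Z_f=\{p_f\mid p\in Z\}$, with $p_f\in B_p$ as in (H1). The determinant $\Delta_f$ is positive at sinks and negative at saddles.*
2. *On each $B_p$ we have $\lambda>0$, $\lambda\ne1$, and*
$$I_f(f(x))\le\lambda(x)I_f(x)-\kappa\|G_f(x)\|^2. \tag{5}$$
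3. *If $p$ is a saddle, then $I_f\ge\kappa\|G_f\|^2$ on $B_p$.*

*Proof.* Part 1 follows from (H1) and continuity. Thm. 1(1) excludes further fixed points. Part 3 follows from Lemma 1(2).

For part 2, let $\bar A(x)=\int_0^1Df\big(f(x)+s\,G_f(x)\big)\,ds$. Then
$$G_f(f(x))=f(x)-f(f(x))=\bar A(x)\,G_f(x),$$
and hence
$$I_f(f(x))-\lambda(x)I_f(x)=G_f(x)^\top\big[\bar A(x)^\top M(f(x))\bar A(x)-\lambda(x)M(x)\big]G_f(x).$$
The bracket is continuous in $(f,x)$. At $(f_0,p)$ it is the negative definite matrix of Lemma 1(1). It is therefore uniformly negative definite nearby. ∎

### 3.3 The Specifications

We choose the remaining data in the following order.

**Step 1.** Choose $\delta>0$ so that, whenever $x\in C$ and $\|G_0(x)\|^2\le2\delta$, both $x$ and $f_0(x)$ lie within $r/2$ of a single point of $Z$. This is possible by compactness.

**Step 2.** For each sink $p$, take a norm in which $A_p$ has operator norm below $1$. Choose a closed ball $W_p$ around $p$ in this norm, contained in $B_p\cap\{\|G_0\|^2<\delta/2\}$, on which $Df_0$ has operator norm below $1$.

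**Step 3.** For each sink $p$, choose $s_p$ in the interior of $W_p$ with $I_0(s_p)<0$. Such a point exists by Lemma 1(3), because
$$I_0(p+\tau v)=\tau^2(1-\mu_p)^2\,v^\top M(p)v+O(\tau^3).$$

**Step 4.** Choose $0<\eta\le\kappa\delta/4$ with $I_0(s_p)<-2\eta$ for all sinks $p$.

The base program $\mathcal P_0$ is the following.

```
// Precondition: I_0(x) + eta <= 0
while (|G_0(x)|^2 - delta <= 0) { x <- f_0(x); }
// Postcondition: I_0(x) - eta <= 0
```

**Definition 3.** Let $\mathcal U\subset\mathrm{Prog}(n,e,\ell)$ consist of the programs that satisfy the following conditions.

- **(U1)** We have $f\in\mathcal N$, and $\|G_0(p_f)\|^2<\delta/2$ for all $p\in Z$. On $C$, we have $\|f-f_0\|<r/2$ and $|I_f-I_0|<\eta/2$.
- **(U2)** For each sink $p$, the map $f$ sends $W_p$ into its interior, and $Df$ has operator norm below $1$ on $W_p$ in the norm of Step 2.
- **(U3)** On $C$, the polynomials $g$, $q_{pre}$ and $q_{post}$ differ from those of $\mathcal P_0$ by less than $\delta/2$, $\eta/2$ and $\eta/2$, respectively.

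The set $\mathcal U$ is open and contains $\mathcal P_0$. For each of its programs, (U1), (U3) and Step 1 give
$$x\in\Gamma\ \Longrightarrow\ x,\,f(x)\in B_p\ \text{ for some }p\in Z. \tag{6}$$
In particular, runs that start in $C$ stay in $C$, as the model of [18] requires. We also have $g<0$ on $Z_f$ and on every $W_p$.

**Theorem 2 (Validity).** *For every program in $\mathcal U$, the polynomial $I_f$ is an invariant polynomial of degree at most $3e-1$. It satisfies conditions 1 and 3 of Def. 2, and condition 2 at every point outside $Z_f$.*

*Proof.* Let $x\in C$. If $q_{pre}(x)\le0$, then $I_0(x)<-\eta/2$, so $I_f(x)<0$. If $I_f(x)\le0$, then $I_0(x)<\eta/2$, so $q_{post}(x)<0$. If $x\in\Gamma$ and $I_f(x)\le0$, then (5) and (6) give
$$I_f(f(x))\le-\kappa\|G_f(x)\|^2\le0 .$$
The last inequality is strict unless $x\in Z_f$. ∎

## 4 The Robustness Threshold

### 4.1 Lower Bound

**Lemma 3.** *Let $S$ be any invariant of a program in $\mathcal U$.*

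1. *For each sink $p_f$, there is a non-empty open set of states whose orbits stay in $S\cap\Gamma$ and converge to $p_f$.*
2. *For each saddle $p_f$, there is an orbit $(y_t)_{t\le0}$ disjoint from $S$, with $y_t\in\Gamma$ for $t<0$, that converges geometrically to $p_f$ as $t\to-\infty$.*

*Proof.* (1) By Step 4 and (U3), $q_{pre}(s_p)<0$. So a neighborhood of $s_p$ in $W_p$ lies in $S$. By (U2), the orbits of its points stay in $W_p\subset\Gamma$ and converge to $p_f$. They stay in $S$ by inductiveness.

(2) Take the orbit given by (H2). Since $g(p_f)<0$, we may discard finitely many points and assume that it lies in $\Gamma\cap B_p$. Now continue it forward. By (6), it stays in $B_p$ as long as the guard holds. By (H1), it cannot stay in $B_p$ forever. It therefore reaches a first point, which we call $y_0$, with $y_0\in B_p$ and $g(y_0)>0$.

By (U3), $\|G_0(y_0)\|^2>\delta/2$. Lemma 2(3), applied to $f_0$, gives $I_0(y_0)>\kappa\delta/2\ge2\eta$. Thus $q_{post}(y_0)>0$, and $y_0\notin S$. By inductiveness, no earlier point of the orbit lies in $S$. ∎

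**Theorem 3 (Lower Bound).** *For every program in $\mathcal U$, every invariant polynomial of degree less than $\nu$ vanishes on $Z_f$.*

*Proof.* Let $K$ be such a polynomial. By Lemma 3 and continuity, $K\le0$ at the sinks and $K\ge0$ at the saddles. By Lemma 2(1), every term $K(p)/\Delta_f(p)$ of (1) is non-positive. The terms sum to zero, so each of them is zero. ∎

### 4.2 Tightness

The next proposition applies to any program with a regular assignment. It shows that degree $\nu$ always suffices to repair this kind of degeneracy at fixed points.

**Proposition 1.** *Let $f$ be regular of degree $e$, and let $Y$ be a set of real fixed points of $f$. Suppose that $K$ satisfies conditions 1 and 3 of Def. 2, and condition 2 outside $Y$. Suppose also that, near each $p\in Y$, we have $K\circ f\le\lambda K$ for a continuous function $\lambda\ge0$ with $\lambda(p)\ne1$. Then there is a strict invariant of degree at most $\max\{\deg K,\nu\}$.*

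*Proof.* By Thm. 1, the set $Y$ is finite, and there is a polynomial $X$ of degree at most $\nu$ with $X(p)=1-\lambda(p)$ on $Y$. At $p\in Y$, the function $X\circ f-\lambda X$ equals $(1-\lambda(p))^2>0$.

Choose an open neighborhood $V$ of $Y$ on which this function is positive and $K\circ f\le\lambda K$. For every $\varepsilon>0$, the polynomial $K_\varepsilon=K-\varepsilon X$ satisfies $K_\varepsilon\circ f<\lambda K_\varepsilon$ on $V$. This gives condition 2 on $V$.

Condition 2 on the compact set $C\setminus V$, and conditions 1 and 3 on $C$, hold for $K$. They are preserved by small perturbations, so they hold for $K_\varepsilon$ when $\varepsilon$ is small. ∎

**Theorem 4 (Threshold).** *For every program in $\mathcal U$, the full template of degree $d$ has a non-empty valid set whenever $d\ge3e-1$. It is robust if and only if $d\ge\nu$. In that case it contains a strict invariant.*

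*Proof.* Positive multiples of an invariant polynomial define the same set, so the first claim follows from Thm. 2.

For $d<\nu$, Thm. 3 confines the valid set to the linear subspace of polynomials vanishing on $Z_f$. This subspace is proper, since it does not contain the constant $1$.

For $d\ge\nu$, apply Prop. 1 to $I_f$ with $Y=Z_f$. Its hypotheses hold by Thm. 2 and Lemma 2(2). Scale the resulting strict invariant so that its coefficients lie in $(-1,1)$. It is then an interior point of the valid set. ∎

**Example 1.** Let $e=2$ and $n\ge6$. Then $T(x)=2x^2-1$ and $T'^2=8T+8$. Writing $G=x-f(x)$, the invariant (4) is the quintic
$$I_f=\Lambda\sum_{j=2}^n64^{-j}\Big(G_j^2-8x_{j-1}G_{j-1}G_j+8(1+x_j)G_{j-1}^2\Big)-4x_nG_1G_n .$$
The saddles are isolated points of $\{I_f\le0\}$. Near each sink, the set is approximately a double cone. A strict invariant must exclude every saddle and contain a neighborhood of every sink. Doing both requires degree $n$.

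### 4.3 Consequences for the Cluster Algorithm

**Theorem 5.** *Fix a program in $\mathcal U$ and a polynomial template $I$, which need not be linear in its parameters.*

1. *If $I$ has degree less than $\nu$, then $J\ge0$ on $C_a$. Hence $I$ cannot both be robust and have $\{J=0\}$ null. Unless every point of $C_a$ is valid, every output $R_{I,D}$ is a null set.*
2. *If $I$ has degree at least $\nu$, then the SDP at every level has a Gram matrix with at least $\binom{2n}{n}$ rows.*
3. *If $I$ is a full template of degree at least $\nu$, then $R_{I,D}$ has positive measure for all large $D$, provided the SDPs are solved feasibly with objective error tending to zero.*

*Proof.* (1) If $a$ is not valid, then $J(a)>0$. If $a$ is valid, take $p\in Z_f\subset\Gamma$. Thm. 3 gives $I(a,p)=I(a,f(p))=0$, so $J(a)\ge0$. Thus $R_I=\{J=0\}$, and this set is not null when $I$ is robust.

Since $h_D\ge J\ge0$, the output is the zero set of $h_D$ in $C_a$. It is null unless $h_D$ is the zero polynomial, in which case every point of $C_a$ is valid.

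(2) By regularity, $I(a,f(x))$ has degree at least $e\nu\ge2n$. So $d_r\ge n$, and $\binom{n+n'+d_r}{d_r}\ge\binom{2n}{n}$.

(3) The function $\bar J$ is bounded and upper semi-continuous. By Thm. 4, it is negative on a non-empty open set $\Omega$. A bounded upper semi-continuous function on a box can be approximated from above by polynomials in $L^1$ [12, Thm. 1]. After adding a small positive constant, each such polynomial is feasible at all large levels. This follows from Putinar's theorem [15]: a polynomial that is positive on a set defined by an Archimedean quadratic module belongs to that module.

Hence $\int_{C_a}(h_D-\bar J)\to0$. If $R_{I,D}$ is null, this integral is at least $\int_\Omega|\bar J|>0$. That can happen for only finitely many $D$. ∎

**Remark 1.** The Mask algorithm does not apply to these programs. A masked invariant lies in the graph of a polynomial map, whereas every invariant here has non-empty interior by Lemma 3(1).

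**Remark 2.** A template tailored to the fixed points can be robust in low degree, but Thm. 5(1) still applies to it. Take $G_f^\top(M+E)G_f$, where the parameters are the entries of a constant symmetric matrix $E$. The proofs of Lemma 2(2) and Thm. 2 show that every small $E$ is valid. A large multiple of the identity is not valid, since its sublevel set in $C$ is finite. On a parameter box containing both, the valid set has positive measure while every output is null. So the hypothesis that $\{J=0\}$ is null cannot be removed from the convergence theorem of [18], even for generic programs.

## 5 Extensions of the Lower Bound

### 5.1 Certificates with Multipliers

Methods based on bilinear matrix inequalities search for an invariant polynomial $K$ together with an identity
$$-K\circ f=\sigma_0-\sigma K-\sigma'g+\sum_{j}\sigma_j\,(4-x_j^2),$$
in which $\sigma_0,\sigma,\sigma'$ and the $\sigma_j$ are SOS. Such an identity does not require $K$ to be strict. It implies
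$$K\circ f\le\sigma K\quad\text{on }\Gamma. \tag{7}$$
The following bound uses only (7).

**Theorem 6 (Multipliers).** *For every program in $\mathcal U$, if $K$ is an invariant polynomial and $\sigma$ is a polynomial satisfying (7), then $\max\{\deg K,\deg\sigma\}\ge\nu$. Equality is attained by a pair with $\sigma>0$ on $\Gamma$.*

*Proof.* Suppose $\deg K<\nu$, so that $K$ vanishes on $Z_f$.

Let $p$ be a saddle of $f$, and take the orbit of Lemma 3(2). All values $K(y_t)$ are positive. So (7) gives $\sigma(y_t)>0$ for $t<0$, and
$$0<K(y_0)\le K(y_t)\prod_{s=t}^{-1}\sigma(y_s).$$
If $\sigma(p)\le1$, then $\sigma(y_s)\le1+O(\|y_s-p\|)$. The products are then bounded, because the orbit converges geometrically. This contradicts $K(y_t)\to K(p)=0$. Hence $\sigma(p)>1$.

Let $p$ be a sink of $f$. The polynomial $K$ is non-zero, so by regularity each $K\circ f^t$ is non-zero. Their zero sets are null and cannot cover the open set of Lemma 3(1). Thus there is an orbit $x_t\to p$ in $\Gamma$ with $K(x_t)<0$ for all $t$. If $\sigma(p)>1$, then (7) gives $K(x_{t+1})\le K(x_t)<0$ for large $t$. This contradicts $K(x_t)\to0$. Hence $\sigma(p)\le1$.

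It follows that $\sum_{p\in Z_f}(\sigma(p)-1)/\Delta_f(p)<0$. By (1), $\deg\sigma\ge\nu$.

Finally, $(K,\sigma)=(I_f,\lambda)$ satisfies (7) by (5) and (6), and both polynomials have degree at most $\nu$. ∎

In particular, a method that fixes $\sigma$ to be a constant needs an invariant polynomial of degree at least $\nu$ on these programs.

### 5.2 Semialgebraic Templates

A *full semialgebraic template of size $s$ and degree $d$* is a formula $\bigvee_t\bigwedge_i K_{t,i}\le0$ with $s$ polynomials in total. Each of them is a full template of degree $d$ with its own parameters.

In this subsection $e=2$, so $\nu=n$. There are $2^{n-1}$ sinks and $2^{n-1}$ saddles. Let $\chi$ be $+1$ at sinks and $-1$ at saddles.

Reduction modulo the components of $G_0$ shows that the $2^n$ multilinear monomials span the functions on $Z$, so they form a basis. This property persists on $Z_f$ for $f$ near $f_0$. We shrink $\mathcal U$ accordingly.

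The next lemma is a case of the Petrovsky–Khovanskii index bound [11]. We include its proof.

**Lemma 4.** *If $K$ has degree at most $k$ and no zero on $Z_f$, then*
$$\Big|\sum_{p\in Z_f}\chi(p)\operatorname{sgn}K(p)\Big|\le\frac{(k+1)\,2^n}{\sqrt n}.$$

*Proof.* The bound is trivial for $k\ge n$. Otherwise, let $m=\lfloor(n-1-k)/2\rfloor$. Consider the diagonal quadratic form
$$u\mapsto\sum_{p\in Z_f} \frac{K(p)}{\Delta_f(p)}\,u(p)^2$$
on real functions on $Z_f$. Its coefficients have signs $\chi(p)\operatorname{sgn}K(p)$.

By (1), the form vanishes on the multilinear polynomials of degree at most $m$. These form a space of dimension $\rho=\sum_{j\le m}\binom nj$. That space meets every definite subspace trivially, so at least $\rho$ coefficients are positive and at least $\rho$ are negative. The absolute value of the sum in the statement is therefore at most
$$2^n-2\rho=\sum_{m<j<n-m}\binom nj .$$
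This sum has $n-2m-1\le k+1$ terms, and each is at most $2^n/\sqrt n$. ∎

**Theorem 7 (Semialgebraic Templates).** *Let $e=2$, and fix a program in $\mathcal U$ and a full semialgebraic template of size $s$ and degree $d$.*

1. *If $d\ge5$, the valid set is non-empty.*
2. *If the template is robust, then $2^{s/2}(sd+1)\ge\sqrt n$.*
3. *If the template is robust and is a conjunction, then $s(d+1)\ge\sqrt n$.*

*Proof.* For part 1, let every polynomial be a small positive multiple of $I_f$.

If the template is robust, it has a valid instance $K_1,\dots,K_s$ in which no $K_j$ vanishes at any point of $Z_f$. Membership in the corresponding invariant $S$ is then constant near each fixed point. By Lemma 3, $S$ contains all sinks and no saddle.

For part 2, it follows that $\chi=\phi(\operatorname{sgn}K_1,\dots,\operatorname{sgn}K_s)$ on $Z_f$ for some $\phi:\{\pm1\}^s\to\{\pm1\}$. Expand $\phi$ as a multilinear polynomial with coefficients $\hat\phi_U$, for $U\subseteq\{1,\dots,s\}$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_U|\hat\phi_U|\le2^{s/2}$. By Lemma 4,
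$$2^n=\sum_U\hat\phi_U\sum_{p\in Z_f}\chi(p)\operatorname{sgn}\prod_{j\in U}K_j(p)\le2^{s/2}\,\frac{(sd+1)2^n}{\sqrt n}.$$

For part 3, each $K_j$ is negative at all sinks. If it is positive at $m_j$ saddles, then $\sum_p\chi(p)\operatorname{sgn}K_j(p)=-2m_j$. Lemma 4 gives $2m_j\le(d+1)2^n/\sqrt n$. Every saddle is excluded by some $K_j$, so $\sum_jm_j\ge2^{n-1}$. The claim follows. ∎

Thus, for any fixed size and any fixed degree at least $5$, the valid set is non-empty with empty interior on an open set of quadratic programs once $n$ is large enough.

## 6 Related Work

**Constraint Solving.** Quantifier elimination decides whether a given template has a valid assignment [9], so it finds the low-degree invariants of Thm. 2. SOS-based methods either solve bilinear constraints [5] or strengthen them to convex ones [1]. Thm. 6 limits both approaches when the invariant is a single polynomial at the loop head. Known linear lower bounds for SOS proofs, such as Grigoriev's [7], concern the difficulty of certifying an inequality. Thm. 6 holds even if the inequality (7) can be checked for free.

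*Comparison with [18].* That paper proves that robustness is decidable for each template, and reports the empirical observation studied here. It gives a dimension count explaining why equalities destroy robustness. Our templates contain no equalities. The equalities of Thm. 3 are imposed on their coefficients by the dynamics.

**Existence and Degree of Certificates.** Stability under small disturbances yields finite proofs of safety [6] and barrier certificates [16]. These results do not compare the degrees of strict and non-strict certificates. Globally stable polynomial vector fields may have no polynomial Lyapunov function [2], and Zhao, Zhao and Gan [19] prove exponential degree lower bounds for strict polynomial Lyapunov functions. Bournez [4] excludes robust certificates of degree at most three for a particular controller. The lack of strict feasibility is also a known difficulty in validating numerically computed invariants [17]. We know of no earlier result that separates the degrees of non-strict and strict invariants on an open set of programs.

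**Algebraic Techniques.** Combining the Euler–Jacobi formula with sign conditions goes back to Petrovsky [14], and Lemma 4 follows Khovanskii [11]. On the Boolean cube, the analogous relation shows that sign-representing parity needs full degree, even when zeros are allowed [3, 13]. Our contribution is to realize this sign pattern through the sinks and saddles of a loop, stably under perturbation, while Lemma 1 keeps a non-strict invariant of degree independent of $n$.

## 7 Conclusions and Future Work

For a given template, the robustness assumption of the Cluster algorithm cannot be replaced by genericity of the program. On the open sets constructed here, invariants exist in degree $3e-1$, while robust full templates and multiplier certificates require degree exactly $n(e-1)$.

Prop. 1 shows that this threshold cannot be exceeded when strictness fails only at fixed points with a local multiplier different from one. We do not know whether other degeneracies produce a larger gap on an open set. We also leave open whether a gap occurs on open sets of affine programs, in at most three variables, or for templates of degree at most four.
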